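\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scvx}{\texttt{SCvx}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Nh}{\mathcal{N}_h}
\newcommand{\Xh}{\mathcal{X}_h}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{How Often Is Successive Convexification Superlinear?\\
An Exact Answer for Bang-Bang Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The superlinear convergence of the trajectory optimization algorithm {\scvx} depends on a count of binding constraints, and \citet{luo2024remarks} observed that discretization can spoil this count even for bang-bang problems. We determine exactly how often the count holds. Consider a nonlinear control-affine problem with terminal constraints and a nondegenerate bang-bang solution with rationally independent switching times. Averaged over uniform meshes, the number of nearby discrete solutions at which {\scvx} is superlinear equals an explicit ratio of two determinants. Under a convexity condition, this ratio is the density of the meshes on which {\scvx} is superlinear, and it can be exponentially small in the number of switches. Without convexity or any counting assumption, we also prove that {\scvx} converges strongly on a set of meshes of density one, and that on every fine mesh it reaches the discretization error at a mesh-independent linear rate.
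\end{abstract}

\section{Introduction}
This paper studies the convergence rate of {\scvx} on discretized bang-bang problems. The algorithm, due to \citet{mao2018scvx}, repeatedly minimizes a first-order convex model of an exact penalty function over a trust region. Its distinctive guarantee is a superlinear rate without second derivatives. The guarantee requires the limit to be a \emph{vertex}: the binding constraints must be as numerous as the control variables \cite[Assumption 4.2]{mao2018scvx}. The natural source of such limits is the bang-bang principle.

\citet{luo2024remarks} found gaps in the original analysis and proved strong convergence, that is, convergence of the whole sequence, under the same vertex condition. They asked what happens under more practical assumptions. They also remarked that a bang-bang solution in continuous time need not produce a vertex after discretization. Thus neither guarantee was known to apply to a typical discretization of a bang-bang problem.

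We answer both questions for nondegenerate bang-bang solutions. Let $Q$ be the Hessian of the Lagrangian with respect to the switching times, let $D$ be the diagonal matrix of the absolute slopes of the switching functions at these times, and let the columns of $Z$ span the shifts of the switching times that preserve the terminal constraints to first order. Write $1+\kappa_i$ for the eigenvalues of $(Z^\top DZ)^{-1}Z^\top QZ$, and set
\begin{equation}\label{eq:pistar}
\pi_\star=\frac{\det Z^\top DZ}{\det Z^\top QZ}=\prod_i\frac1{1+\kappa_i}.
\end{equation}
For uniform meshes with $N$ cells, and in a neighborhood that does not shrink with $N$, we prove the following. The first two statements assume rationally independent switching times.
\begin{itemize}
\item For a set of $N$ of density one, {\scvx} converges strongly, and it is superlinear precisely at the vertices. The mean number of vertices is $\pi_\star$ (Theorem~\ref{thm:main}).
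\item If all $\kappa_i\ge0$, then the set of $N$ for which {\scvx} is superlinear has density $\pi_\star$. The number of missing binding constraints is distributed as a sum of independent Bernoulli variables with means $\kappa_i/(1+\kappa_i)$ (Theorems~\ref{thm:law} and~\ref{thm:main}).
\item For every large $N$, {\scvx} reaches the discretization error at a linear rate independent of $N$. If all $\kappa_i>0$, this rate persists to arbitrary accuracy. Unless all $\kappa_i$ vanish, no superlinear estimate holds beyond distance $O(1/N)$ from the limit (Theorems~\ref{thm:linear} and~\ref{thm:uniform}).
\end{itemize}

Several parts of the argument have precedents. Global convergence of this type of method, and its fast convergence at a vertex, go back to \citet{zhang1985improved} and \citet{zhang1989superlinear}. \citet{yuan1984example} showed by example that nonsmooth trust-region methods can be only linearly convergent. Our nondegeneracy assumptions are the second-order sufficient conditions of \citet{agrachev2002strong} and \citet{osmolovskii2012applications}, and Lemma~\ref{lem:expand} is a quantitative form of the expansions underlying that theory. First-order discretization errors for bang-bang controls are known \cite{alt2012error,osmolovskii2020metric}. Growth of the switching function is also known to give linear rates for conditional gradient methods on convex problems \cite{dunn1979rates,kunisch2021fast}. For linear systems, \citet{luo2024lcvx} bound the number of grid points at which lossless convexification fails. The parallelepipeds in Section~\ref{sec:count} resemble the signed tilings that \citet{doolittle2024fragmenting} build from determinant expansions. To our knowledge, no earlier work computes the frequency of the vertex condition, or gives a mesh-independent rate for {\scvx} on nonconvex bang-bang problems.

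The results are local. They concern a fixed final time, box constraints on the control, and exact integration of piecewise constant controls. Singular arcs, state constraints and free final times are left for future work.

\section{Setting and Assumptions}
We consider the problem
\begin{equation}\label{eq:ocp}
\min\ \varphi(x(1))\quad\text{s.t.}\quad \dot x=f(x)+\sum_{a=1}^{n_u}u_ag_a(x),\quad x(0)=x_0,\quad b(x(1))=0,\quad u(t)\in[0,1]^{n_u},
\end{equation}
where $x(t)\in\R^{n_x}$ and $b$ has $m\ge0$ components. The data are of class $C^4$. Only their values near a reference trajectory will matter (Lemma~\ref{lem:merit}), so we take them to be bounded together with their derivatives.

Let $\U$ be the set of measurable controls with values in $[0,1]^{n_u}$, with the $L^1$ norm $\|\cdot\|_1$, and let $x_u$ be the trajectory of $u\in\U$. Put $E(u)=b(x_u(1))$ and $\ell_\nu(u)=\varphi(x_u(1))+\nu^\top E(u)$. Let $p$ be the costate along $x_u$ with $p(1)=\nabla(\varphi+\nu^\top b)(x_u(1))$. The switching function $\sigma_a[u,\nu](t)=p(t)^\top g_a(x_u(t))$ satisfies
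\begin{equation}\label{eq:sigma}
\ell_\nu'(u)w=\int_0^1\sigma[u,\nu]^\top w\,dt,\qquad
\dot\sigma_a=p^\top[f,g_a]+\sum_{a'\ne a}u_{a'}\,p^\top[g_{a'},g_a],
\end{equation}
where $[f,g]=g'f-f'g$. We fix a pair $(u^*,\nu^*)$ and write $x^*=x_{u^*}$, $\sigma^*=\sigma[u^*,\nu^*]$, $\ell=\ell_{\nu^*}$ and $J^*=\varphi(x^*(1))$.

\begin{assumption}\label{as:bang}
We have $E(u^*)=0$. Moreover, $u_a^*=1$ where $\sigma_a^*<0$, and $u_a^*=0$ where $\sigma^*_a>0$. Components of $\sigma^*$ vanish only at the times $0<\tau_1<\dots<\tau_s<1$. At $\tau_j$ exactly one component $a_j$ vanishes, and $D_j:=|\dot\sigma^*_{a_j}(\tau_j)|>0$.
\end{assumption}

By \eqref{eq:sigma}, $\dot\sigma^*_{a_j}$ is Lipschitz near $\tau_j$, so $D_j$ is well defined. For small $\zeta\in\R^s$, let $u_\zeta$ be obtained from $u^*$ by moving the $j$th switch to $\tau_j+\zeta_j$. Let $A$ be the Jacobian of $\zeta\mapsto E(u_\zeta)$ and $Q$ the Hessian of $\zeta\mapsto\ell(u_\zeta)$, both at $0$. Put $D=\operatorname{diag}(D_j)$ and $K=Q-D$.

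\begin{assumption}\label{as:ssc}
The matrix $A$ has rank $m$, and $Q$ is positive definite on $\ker A$.
\end{assumption}

Both assumptions are in force throughout. Let the columns of $Z$ be an orthonormal basis of $\ker A$. The numbers $\kappa_1,\dots,\kappa_{s-m}>-1$ in \eqref{eq:pistar} are the eigenvalues of $(Z^\top DZ)^{-1}Z^\top KZ$. They are all nonnegative exactly when $K$ is positive semidefinite on $\ker A$. Empty determinants and products equal one.

Next, we discretize. Let $h=1/N$, let $\U_h\subset\U$ consist of the controls that are constant on each cell $I_i=[ih,(i+1)h)$, and let $\Pi_h$ denote averaging over cells. The variable is $z=(x_1,\dots,x_N,u)\in\Xh:=\R^{n_xN}\times\U_h$. Steps are written $d=(d_1,\dots,d_N,w)$ and measured by $\|d\|=\max_i|d_i|+\|w\|_1$. We put $z(u)=(x_u(h),\dots,x_u(1),u)$ and $z^*=z(u^*)$. With $\Phi_h$ the time-$h$ flow under a constant control, define
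\begin{gather*}
H(z)=\Big(\big(x_{i+1}-\Phi_h(x_i,u|_{I_i})\big)_{i=0}^{N-1},\ b(x_N)\Big),\qquad P(z)=|H(z)|_1,\\
J(z)=\varphi(x_N)+\lambda P(z),\qquad L_z(d)=\varphi(x_N)+\nabla\varphi(x_N)^\top d_N+\lambda|H(z)+H'(z)d|_1 .
\end{gather*}

Fix $0<\rho_0<\rho_1<\rho_2<1$, $\alpha,\beta>1$, an initial radius $r^0>0$ and a floor $r_l>0$. At a point $z$ with radius $r$, {\scvx} acts as follows.
\begin{itemize}
\item It minimizes $L_z(d)$ subject to $\|d\|\le r$ and $z+d\in\Xh$. If the predicted reduction $\Delta L(z,r)=J(z)-L_z(d)$ is zero, it stops. We then call $z$ \emph{stationary}; by convexity, this property does not depend on $r$.
\item Otherwise it forms $\rho=(J(z)-J(z+d))/\Delta L(z,r)$. If $\rho<\rho_0$, it divides $r$ by $\alpha$ and solves again.
\item If $\rho\ge\rho_0$, it moves to $z+d$. The radius becomes $r/\alpha$, $r$ or $\beta r$ according as $\rho<\rho_1$, $\rho_1\le\rho<\rho_2$ or $\rho\ge\rho_2$, and is then raised to $r_l$ if it is smaller.
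\end{itemize}
This is Algorithm 2.1 of \cite{mao2018scvx} with the subproblem analyzed there (Problem 3.3), the control bounds kept explicit, and the stopping test of their Theorem 3.10. The accepted iterates are $z^0,z^1,\dots$, extended as a constant sequence if the algorithm stops. We assume that the solver returns an extreme point of the solution set of each subproblem. This is automatic when the solution is unique, and it is needed only for Theorem~\ref{thm:dichotomy}(b) and its consequences.

We say that {\scvx} is \emph{superlinear at} a stationary point $\bar z$ if $\|z^{k+1}-\bar z\|=o(\|z^k-\bar z\|)$ as $z^k\to\bar z$, uniformly over all runs and all $k\ge0$. An entry of a control in $\U_h$ is \emph{fractional} if it lies in $(0,1)$. The \emph{deficiency} of a feasible stationary point is the number of its fractional entries minus $m$, and the point is a \emph{vertex} if its deficiency is zero. Counting each terminal equation as one binding constraint, a vertex has exactly $n_uN$ binding constraints. This is the condition discussed in \cite[Remark 5]{luo2024remarks}.

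Unless stated otherwise, the positive constants $c,C$, the constants in $O(\cdot)$, and the thresholds implied by the word ``small'' are independent of $N$. They may depend on the data and on the parameters of the algorithm.

\section{Proof of Mesh-Independent Convergence}
The first task is to reduce an arbitrary control near $u^*$ to a vector of switching-time shifts. Let $\iota_j=\operatorname{sign}\dot\sigma^*_{a_j}(\tau_j)$. Choose disjoint closed intervals $W_j\subset(0,1)$, centered at $\tau_j$, on which $\iota_j\dot\sigma^*_{a_j}\ge D_j/2$. Define
\[
|w|_\sigma=\sum_a\int_0^1|\sigma_a^*||w_a|\,dt,\qquad \langle w\rangle_j=\iota_j\int_{W_j}w_{a_j}\,dt,\qquad S(u)=|u-u^*|_\sigma,\qquad \xi(u)=\langle u-u^*\rangle .
\]
By Assumption~\ref{as:bang}, $S(u)=\int\sigma^{*\top}(u-u^*)\,dt$. Hence both $S$ and $\xi$ are affine on $\U$.

\begin{lemma}\label{lem:expand}
Let $u\in\U$, $S=S(u)$ and $\xi=\xi(u)$. Then
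\begin{gather}
\|u-u^*\|_1^2\le CS,\qquad \tfrac12\xi^\top D\xi\le S+CS^{3/2},\label{eq:growth}\\
E(u)=A\xi+O(S),\qquad \ell(u)=J^*+S+\tfrac12\xi^\top K\xi+O(S^{3/2}).\label{eq:expand}
\end{gather}
For $t\in W_j$, $\mu\in\R^m$ and $\eta=\sqrt S+|t-\tau_j|$,
\begin{equation}\label{eq:switch}
\iota_j\sigma_{a_j}[u,\nu^*+\mu](t)=D_j(t-\tau_j)+(K\xi+A^\top\mu)_j+O(\eta^2+\eta|\mu|).
\end{equation}
For small $\zeta$ and $h$,
\begin{equation}\label{eq:average}
\xi(\Pi_hu_\zeta)=\zeta,\qquad S(\Pi_hu_\zeta)=\tfrac12\zeta^\top D\zeta+O(|\zeta|^3+h^2).
\end{equation}
\end{lemma}

\begin{proof}
Direct integration gives $S(u_\zeta)=\frac12\zeta^\top D\zeta+O(|\zeta|^3)$. Averaging changes $u_\zeta$ on at most $s$ cells, with zero mean on each, and $\sigma^*$ is Lipschitz. This proves \eqref{eq:average}. Since $\sigma^*_{a_j}$ is monotone on $W_j$, the control $u_\xi$ minimizes $S$ among the controls with $\xi(u)=\xi$. Thus the second inequality in \eqref{eq:growth} follows from the first.

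For given $(u,\nu)$, let $V(t,x)$ be the terminal value of $\varphi+\nu^\top b$ along the solution that passes through $x$ at time $t$. Let $X(t,t')$ be the transition matrix of the linearization along $x_u$. Then $\sigma_a(t)=(g_a^\top\nabla V)(t,x_u(t))$. A variation of $u$ before time $t$ changes $x_u(t)$, and a variation after time $t$ changes $V(t,\cdot)$. Differentiating, we find that the derivative of $\sigma$ with respect to $u$ is the integral operator with kernel
\[
\cK_{aa'}(t,t')=\nabla(g_a^\top\nabla V)(t,x_u(t))^\top X(t,t')\,g_{a'}(x_u(t'))\quad(t'\le t),\qquad \cK_{aa'}(t,t')=\cK_{a'a}(t',t)\quad(t'>t).
\]
For bounded $\nu$, Gronwall's inequality shows that $\cK$ is bounded, is Lipschitz in $(u,\nu)\in L^1\times\R^m$ uniformly in $(t,t')$, and is Lipschitz in $(t,t')$ on each of the two triangles. For $a=a'$ the two formulas agree on the diagonal. Hence $\cK_{a_ia_j}$ is Lipschitz on $W_i\times W_j$ for all $i,j$. Also, $\sigma[u,\nu+\mu]=\sigma[u,\nu]+B[u]^\top\mu$, where $B[u](t)$ is Lipschitz in $(u,t)$ and $E'(u)w=\int B[u]w\,dt$.

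Let stars denote evaluation at $(u^*,\nu^*)$. Let $\tilde A$ have the columns $\iota_jB^*_{a_j}(\tau_j)$, and put $\tilde K_{ij}=\iota_i\iota_j\cK^*_{a_ia_j}(\tau_i,\tau_j)$. We have $|\sigma^*_{a_j}(t)|\ge c|t-\tau_j|$ on $W_j$, and $|\sigma^*_a(t)|\ge c$ for all remaining pairs $(a,t)$. Therefore, whenever $|w_a|\le1$ for all $a$,
\begin{equation}\label{eq:collapse}
\|w\|_1^2\le C|w|_\sigma,\quad \int B^*w=\tilde A\langle w\rangle+O(|w|_\sigma),\quad \iint w^\top\cK^*w=\langle w\rangle^\top\tilde K\langle w\rangle+O(|w|_\sigma\|w\|_1).
\end{equation}
The first bound follows by optimizing $\|w\|_1\le C\epsilon+|w|_\sigma/\epsilon$ over $\epsilon$. The other two follow by freezing the integrands at the switching times on the sets $\{a_j\}\times W_j$ and discarding the rest. In the same way, for $t\in W_j$,
\[
\iota_j\Big(\int\cK^*(t,t')w(t')\,dt'\Big)_{a_j}=(\tilde K\langle w\rangle)_j+O(|w|_\sigma+|t-\tau_j|\,\|w\|_1).
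\]
Taylor's formula with $w=u-u^*$ now gives \eqref{eq:growth}--\eqref{eq:switch} with $\tilde A,\tilde K$ in place of $A,K$. Taking $u=u_\zeta$ in \eqref{eq:expand} shows that $\tilde A=A$ and $\tilde K=Q-D=K$.
\end{proof}

The terminal constraint can be restored at almost no cost, because the switching function is small near the switches.

\begin{lemma}\label{lem:restore}
Let $u\in\U_h$, and let $\eta=\|u-u^*\|_1+h$ be small. There is $\mathcal Ru\in\U_h$ with
\[
E(\mathcal Ru)=0,\qquad\|\mathcal Ru-u\|_1\le C|E(u)|,\qquad|\ell(\mathcal Ru)-\ell(u)|\le C\eta|E(u)|.
\]
\end{lemma}

\begin{proof}
Let $A^\dagger=A^\top(AA^\top)^{-1}$. Since $|E(u)|\le C\eta$, a fixed multiple $R\ge2\eta$ of $\eta$ satisfies $R\ge4|A^\dagger E(u)|$. On the cells that meet $[\tau_j-R,\tau_j+R]$, move $u_{a_j}$ along a segment toward the constant value that $u^*_{a_j}$ takes just before $\tau_j$, or toward the value it takes just after. The first motion raises $\xi_j$ and the second lowers it. Each can change $\xi_j$ by at least $R-\eta\ge R/2$. We obtain a continuous family $u^\zeta\in\U_h$, $|\zeta|\le R/2$, with $\xi(u^\zeta)=\xi(u)+\zeta$ and $\|u^\zeta-u\|_1=|\zeta|_1$.

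On the cells concerned, $\iota_jB_{a_j}$ is within $O(R)$ of the $j$th column of $A$, and $\sigma_{a_j}=O(R)$. Hence
\[
E(u^\zeta)=E(u)+A\zeta+O(R|\zeta|),\qquad \ell(u^\zeta)=\ell(u)+O(R|\zeta|).
\]
For small $R$, the map $\zeta\mapsto\zeta-A^\dagger E(u^\zeta)$ sends the ball of radius $2|A^\dagger E(u)|$ in the range of $A^\top$ into itself. A Brouwer fixed point $\zeta$ gives $\mathcal Ru=u^\zeta$.
\end{proof}

We now turn to the penalty function. The second derivatives of $\Phi_h$ are $O(h)$, and $\partial_u^2\Phi_h=O(h^2)$ because the dynamics are affine in $u$. Summing over the cells gives
\begin{equation}\label{eq:model}
|J(z+d)-L_z(d)|\le C\|d\|^2\qquad(z,\,z+d\in\Xh).
\end{equation}
By Assumption~\ref{as:ssc}, $Q-\theta D$ is positive definite on $\ker A$ for some $\theta\in(0,1)$. Consequently,
\begin{equation}\label{eq:finsler}
\xi^\top K\xi\ge-(1-\theta)\,\xi^\top D\xi-C|A\xi|^2\qquad(\xi\in\R^s).
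\end{equation}
Put $e(z)=J(z)-J^*$. All runs below start in
\[
\Nh=\{z\in\Xh:\ \|u-u^*\|_1\le\delta_0,\ e(z)\le e_0\}.
\]
The parameters are chosen in the following order: $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on the data; then $\delta_0$ small; then $e_0\le1$ small; and finally $N\ge N_0$. We take $\lambda_0$ larger than $|\nu|_\infty$ and $\max_t|p(t)|_\infty$ for all $u\in\U$ and $|\nu-\nu^*|\le1$. The second part of the next lemma plays the role of \cite[Theorem 3]{luo2024remarks}, but does not need a vertex.

\begin{lemma}\label{lem:merit}
If $z\in\Xh$ and $\|u-u^*\|_1\le\delta_0$, then $c(S(u)+P(z))\le e(z)\le C(S(u)+P(z))$. If $z\in\Nh$, $z+d\in\Xh$ and $L_z(d)\le J(z)$, then
\[
\|z-z^*\|+\|d\|\le C\sqrt{e(z)}.
\]
The set $\Nh$ is compact, contains a stationary point, and is invariant under {\scvx}.
\end{lemma}

\begin{proof}
Write $S,P,e$ for the values at $z$. The discrete Gronwall inequality gives $\|z-z(u)\|\le CP$. Hence $|E(u)|+|\varphi(x_N)-\ell(u)|\le C_0P$, with $C_0$ independent of $\lambda$. For $\lambda_0\ge2C_0$,
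\begin{equation}\label{eq:sandwich}
\ell(u)+\tfrac\lambda2P\le J(z)\le\ell(u)+2\lambda P .
\end{equation}
By \eqref{eq:growth}, \eqref{eq:expand} and \eqref{eq:finsler},
\[
\theta S-CS^{3/2}-C|E(u)|^2\le\ell(u)-J^*\le CS.
\]
Since $S\le C\delta_0$ and $|E(u)|^2\le C\delta_0P$, the first claim follows. It gives $\|z-z^*\|\le C(\sqrt S+P)\le C\sqrt e$ on $\Nh$.

Let $P'=|H(z)+H'(z)d|_1$, and let $d_i^\circ$ be the derivative of $x_u(ih)$ in the direction $w$. The sequences $d_i$ and $d^\circ_i$ solve linear recursions whose coefficients differ by $O(hP)$. The first has an additional forcing of total size at most $P+P'$. As $w$ and $d^\circ$ are bounded, $\max_i|d_i-d_i^\circ|\le C(P+P')$. After enlarging $C_0$, still independently of $\lambda$, we get
\[
L_z(d)\ge\ell(u)+\ell'(u)w-C_0(P+P')+\lambda P'.
\]
Moreover, $\ell'(u)w=S(u+w)-S+O(\sqrt S\|w\|_1)$ and $\|w\|_1^2\le C(S(u+w)+S)$. So $L_z(d)\le J(z)$ and \eqref{eq:sandwich} imply $\|w\|_1^2+P'\le Ce+C\sqrt e\,\|w\|_1$. Thus $\|w\|_1\le C\sqrt e$ and $P'\le Ce$, which bounds $\|d\|$.

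For small $e_0$, the controls of $z$ and $z+d$ are therefore within $\delta_0/2$ of $u^*$. Since accepted steps decrease $J$, the set $\Nh$ is invariant. It is closed and bounded. It contains $z(\Pi_hu^*)$, where $e=O(h^2)$ by \eqref{eq:expand} and \eqref{eq:average}. A minimizer of $J$ over $\Nh$ is a local minimizer over $\Xh$, and is stationary by \eqref{eq:model}.
\end{proof}

Under Assumption~\ref{as:ssc}, moving straight toward $u^*$ need not decrease the cost. We move instead toward a bang-bang control whose switches are only slightly closer to $\tau$.

\begin{lemma}\label{lem:descent}
Every stationary point in $\Nh$ has $P=0$. There is $C_1\ge1$ such that, if $z\in\Nh$ and $e=e(z)\ge C_1h^2$, then
\begin{equation}\label{eq:cauchy}
\Delta L(z,r)\ge c\min\{e,\,r\sqrt e\}\qquad\text{for all }r>0.
\end{equation}
\end{lemma}

\begin{proof}
The point $z'=z(\mathcal Ru)$ satisfies $\|z'-z\|\le CP$ and $J(z')=\ell(\mathcal Ru)\le\ell(u)+C(\sqrt{e_0}+h)P$. By \eqref{eq:model} and \eqref{eq:sandwich}, $J(z)-L_z(z'-z)\ge\lambda P/4$. This proves the first claim.

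For the second, let $\xi=\xi(u)$ and $\gamma\in(0,1]$, and put
\[
u'=(1-\gamma)u+\gamma\,\Pi_hu_{(1-\theta)\xi},\qquad z'=z(\mathcal Ru').
\]
Then $\xi(u')=(1-\gamma\theta)\xi$ and $S(u')\le Ce$. By \eqref{eq:expand}, $|A\xi|\le Ce$, and hence $|E(u')|\le Ce$. Lemma~\ref{lem:restore} gives
\[
J(z')\le\ell(u')+Ce^{3/2},\qquad\|z'-z\|\le C(\gamma\sqrt e+e).
\]
Since $S$ is affine, \eqref{eq:expand} and \eqref{eq:average} yield
\[
\ell(u')-\ell(u)=\gamma\Big[\tfrac12(1-\theta)^2\xi^\top D\xi-S-\theta\,\xi^\top K\xi\Big]+O(\gamma^2e+\gamma h^2+e^{3/2}).
\]
By \eqref{eq:finsler} and \eqref{eq:growth}, the bracket is at most $\frac12(1-\theta^2)\xi^\top D\xi-S+Ce^2\le-\theta^2S+Ce^{3/2}$. With \eqref{eq:model}, \eqref{eq:sandwich} and Lemma~\ref{lem:merit}, we obtain
\[
J(z)-L_z(z'-z)\ge c\gamma e-C(\gamma^2e+\gamma h^2+e^{3/2}).
\]
Fix $\gamma$ small, then $C_1$ large, then $e_0$ small. The model now decreases by at least $ce$ along a step of length at most $C\sqrt e$. Convexity of $L_z$ gives \eqref{eq:cauchy}.
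\end{proof}

\begin{theorem}\label{thm:linear}
There is $q\in(0,1)$, independent of $N$, such that every run from $\Nh$ satisfies
\[
e(z^k)\le\max\{q^{2k}e(z^0),\,C_1h^2\},\qquad\|z^k-z^*\|\le C(q^k+h).
\]
\end{theorem}

\begin{proof}
Let $e=e(z^k)\ge C_1h^2$. By \eqref{eq:model} and \eqref{eq:cauchy}, $1-\rho\le Cr/\sqrt e$ for $r\le\sqrt e$. So only radii larger than $c\sqrt e$ can be rejected. The first radius tried is at least $\min\{r^0,r_l\}$, and $e\le1$. Thus the accepted radius is at least $c\sqrt e$, with a smaller $c$, and $J(z^k)-J(z^{k+1})\ge ce$. This gives the first bound. The second follows from Lemma~\ref{lem:merit}.
\end{proof}

\section{Proof of the Counting Formula}\label{sec:count}
By Lemma~\ref{lem:descent}, all stationary points in $\Nh$ lie within $O(h)$ of $z^*$. In this section we find all of them, starting from their optimality conditions. Let $z=z(u)$ with $u\in\U_h$. Given $\nu$, put $\psi=(-p(h),\dots,-p(1),\nu)$. Then
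\begin{equation}\label{eq:adjoint}
\nabla\varphi(x_N)^\top d_N+\psi^\top H'(z)d=\int_0^1\sigma[u,\nu]^\top w\,dt .
\end{equation}
By the adjoint recursion, these are the only vectors $\psi$ for which the left side is independent of $d_1,\dots,d_N$. Hence, if $d$ minimizes $L_z$ subject only to $z+d\in\Xh$, the subgradient optimality condition provides $\nu$ such that
\begin{equation}\label{eq:minprinciple}
u^+:=u+w\quad\text{minimizes}\quad u'\mapsto\int_0^1\sigma[u,\nu]^\top u'\,dt\quad\text{over }\U_h.
\end{equation}
In particular, a stationary point in $\Nh$ satisfies \eqref{eq:minprinciple} with $u^+=u$. Conversely, if $E(u)=0$, then \eqref{eq:adjoint} gives
\begin{equation}\label{eq:lower}
L_z(d)-J(z)\ge\int_0^1\sigma[u,\nu]^\top w\,dt+(\lambda-|\psi|_\infty)|H'(z)d|_1 .
\end{equation}
Thus $z(u)$ is stationary if $E(u)=0$ and \eqref{eq:minprinciple} holds with $u^+=u$ and $|\nu-\nu^*|\le1$.

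\begin{lemma}\label{lem:structure}
\textup{(a)} Let \eqref{eq:minprinciple} hold with $\nu=\nu^*+\mu$, and let $S=S(u)$ and $\eta^+=\|u^+-u^*\|_1+h$ be small. Then
\[
|\mu|\le C(\eta^++\sqrt S),\qquad|K\xi(u)+A^\top\mu|\le C(\eta^++S).
\]
\textup{(b)} Every stationary point in $\Nh$ equals $z(\Pi_hu_\xi)$, where $\xi$ and the multiplier $\nu$ satisfy $|\xi|+|\nu-\nu^*|=O(h)$. For any pair $(\xi,\nu)$ of this size, $\sigma=\sigma[\Pi_hu_\xi,\nu]$ is uniformly within $O(h)$ of $\sigma^*$, and $\iota_j\dot\sigma_{a_j}\ge D_j/4$ on $W_j$.
\end{lemma}

\begin{proof}
(a) Within distance $2\eta^+$ of $\tau_j$ there is a cell on which $u^+_{a_j}>0$ and a cell on which $u^+_{a_j}<1$. The mean of $\sigma_{a_j}[u,\nu]$ is nonpositive on the first and nonnegative on the second. So this function has a zero within $3\eta^+$ of $\tau_j$. Evaluating \eqref{eq:switch} at these zeros gives $|K\xi(u)+A^\top\mu|\le C(\eta^++\eta^2+\eta|\mu|)$, with $\eta=\eta^++\sqrt S$. Since $A^\top$ is injective, both bounds follow.

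(b) At a stationary point, $S=O(h^2)$, and (a) gives $\mu=O(h)$. Thus $\sigma-\sigma^*=O(h)$. By \eqref{eq:minprinciple}, each $u_a$ equals $u_a^*$ outside $O(h)$-neighborhoods of its own switching times. On $W_j$, the components other than $a_j$ therefore agree with $u^*$, and \eqref{eq:sigma} gives $\dot\sigma_{a_j}=\dot\sigma^*_{a_j}+O(h)$. The cell means of $\iota_j\sigma_{a_j}$ are then strictly increasing. Hence $u_{a_j}$ passes from one bound to the other through at most one fractional entry, which means that $u=\Pi_hu_{\xi(u)}$. The same estimates for $\sigma$ and $\dot\sigma_{a_j}$ apply to any pair $(\xi,\nu)$ of the stated size.
\end{proof}

The \emph{pattern} of $z(\Pi_hu_\xi)$ is the pair $(F,n)$, where $n_j=\lfloor N(\tau_j+\xi_j)\rfloor$ and $F=\{j:N(\tau_j+\xi_j)\notin\Z\}$. There is one fractional entry for each $j\in F$, so the deficiency is $|F|-m$. For $F\subset\{1,\dots,s\}$, let $1_F$ be the diagonal projection onto the coordinates in $F$, and define
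\[
\mathbf Q=\begin{pmatrix}Q&A^\top\\A&0\end{pmatrix},\qquad
\mathbf M_F=\begin{pmatrix}K1_F+D1_{F^c}&A^\top\\A1_F&0\end{pmatrix},\qquad
\pi_F=\frac{\det\mathbf M_F}{\det\mathbf Q}.
\]
The matrix $\mathbf Q$ is invertible by Assumption~\ref{as:ssc}. Let $\mathbf o_F\in\R^{s+m}$ have the entries $D_j/2$ for $j\in F$ and $-D_j/2$ for $j\in F^c$, followed by $m$ zeros. Since $\mathbf Q$ and $\mathbf M_F$ share their last $m$ columns, we can write
\[
\mathbf Q^{-1}\mathbf M_F=\begin{pmatrix}T_F&0\\T_F'&\mathrm{Id}\end{pmatrix},\qquad\mathbf Q^{-1}\mathbf o_F=\begin{pmatrix}o_F\\o_F'\end{pmatrix}.
\]
The parallelepiped $\cP_F=o_F+T_F[0,1]^s$ has volume $|\pi_F|$. Let $\Gamma=\Z^s+\bigcup_F\partial\cP_F$, where a degenerate $\cP_F$ is its own boundary. We call $N\ge N_0$ \emph{regular} if $\operatorname{dist}(N\tau,\Gamma)\ge N^{-1/2}$. On a regular mesh, the stationary points can be read off from $N\tau$.

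\begin{theorem}\label{thm:bijection}
Let $N$ be regular. Taking patterns is a bijection from the stationary points in $\Nh$ onto the set $\{(F,n):n\in\Z^s,\ N\tau-n\in\cP_F\}$. At each of these points, $\pi_F\ne0$, the active constraint gradients are linearly independent, and strict complementarity holds.
\end{theorem}

\begin{proof}
Fix a large constant $R$, and a pair $(F,n)$ with $|n-N\tau|\le R$. By Lemma~\ref{lem:structure} and the boundedness of $\cP_F$, no other pairs need to be considered. For $y\in[0,1]^s$ and $|\mu|\le R$, let
\[
\xi=h(n+1_Fy)-\tau,\qquad u=\Pi_hu_\xi,\qquad \Sigma_{j,i}=\frac{\iota_j}{h^2}\int_{I_i}\sigma_{a_j}[u,\nu^*+h\mu]\,dt .
\]
By Lemma~\ref{lem:structure}(b), condition \eqref{eq:minprinciple} with $u^+=u$ says exactly that $\Sigma_{j,n_j}=0$ for $j\in F$ and $\Sigma_{j,n_j-1}\le0\le\Sigma_{j,n_j}$ for $j\notin F$. We use the spare coordinates of $y$ to turn the inequalities into equations. Let $G(y,\mu)\in\R^{s+m}$ have the components
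\[
\Sigma_{j,n_j}\quad(j\in F),\qquad(1-y_j)\Sigma_{j,n_j-1}+y_j\Sigma_{j,n_j}\quad(j\notin F),\qquad E(u)/h .
\]
Every stationary point with pattern $(F,n)$ comes from a zero of $G$. Conversely, a zero with $y\in(0,1)^s$ gives a stationary point with this pattern. That point lies in $\Nh$ because $e=O(h^2)$, and it is strictly complementary because the cell means are strictly monotone.

For $i\in\{n_j-1,n_j\}$, Lemma~\ref{lem:expand} gives
\[
\Sigma_{j,i}=D_j\big(i+\tfrac12-N\tau_j\big)+(K\xi/h+A^\top\mu)_j+O(h),\qquad E(u)/h=A\xi/h+O(h).
\]
The remainders are $O(h)$ in $C^1$ as well. Indeed, for $l\in F$, the derivative $\partial u/\partial y_l$ equals $\iota_l$ in component $a_l$ on $I_{n_l}$ and vanishes elsewhere. So $\partial\Sigma_{j,i}/\partial y_l$ is the mean of $\iota_j\iota_l\cK_{a_ja_l}$ over $I_i\times I_{n_l}$, which is $K_{jl}+O(h)$. The derivatives $\partial\Sigma_{j,i}/\partial\mu$ and $\partial(E/h)/\partial y_l$ are cell means of $\iota_jB_{a_j}$ and $\iota_lB_{a_l}$, which are within $O(h)$ of the corresponding columns of $A$. Therefore
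\[
G(y,\mu)=\mathbf Q\begin{pmatrix}n-N\tau\\0\end{pmatrix}+\mathbf M_F\begin{pmatrix}y\\\mu\end{pmatrix}+\mathbf o_F+O(h)
=\mathbf Q\begin{pmatrix}n-N\tau+o_F+T_Fy\\\mu+o_F'+T_F'y\end{pmatrix}+O(h)\quad\text{in }C^1.
\]

If $G$ has a zero, then $N\tau-n$ is within $O(h)$ of $\cP_F$, and regularity places it in $\cP_F$. Conversely, let $N\tau-n\in\cP_F$. By regularity, $\cP_F$ is nondegenerate, so $\mathbf M_F$ is invertible. The affine part of $G$ then has a zero $(y^\circ,\mu^\circ)$, with $y^\circ$ in the cube at distance at least $c\sqrt h$ from its boundary, and with $|\mu^\circ|\le R-1$ if $R$ was chosen large enough. The contraction principle gives a zero of $G$ within $O(h)$ of this point. It is the only zero, since the domain is convex and $G'=\mathbf M_F+O(h)$.

Finally, invertibility of $\mathbf M_F$ forces the column submatrix $A_F$ to have rank $m$. Up to the signs of its columns, the Jacobian of $E$ in the fractional entries is $h(A_F+O(h))$. This gives linear independence.
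\end{proof}

It remains to average over $N$. We call the switching times \emph{rationally independent} if $1,\tau_1,\dots,\tau_s$ are linearly independent over $\mathbb Q$, as is the case for almost every $\tau$. Weyl's equidistribution theorem \cite[Chapter 1, Section 6]{kuipers1974uniform} then states that $\bar N^{-1}\sum_{N\le\bar N}\phi(N\tau)\to\int_{[0,1]^s}\phi$ for every $\Z^s$-periodic Riemann integrable $\phi$. Below, density means natural density, and a mean is the limit of the averages over the regular $N\le\bar N$.

\begin{theorem}\label{thm:law}
Let the switching times be rationally independent. Then the regular $N$ have density one, and the stationary points in $\Nh$ have the following properties.
\begin{itemize}
\item[(a)] The mean number of stationary points with a given set $F$ is $|\pi_F|$. The mean number of vertices is $\pi_\star$.
\item[(b)] If all $\kappa_i\ge0$, there is exactly one stationary point for each regular $N$. The density of those $N$ for which it has deficiency $l$ is the coefficient of $v^l$ in $\prod_i(1+\kappa_iv)/(1+\kappa_i)$.
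\item[(c)] If all $\kappa_i\le0$ and $N$ is regular, every local minimizer of $J$ in $\Nh$ is a vertex.
\end{itemize}
\end{theorem}

\begin{proof}
The $\epsilon$-neighborhood of $\Gamma$ has volume $O(\epsilon)$ per period. By Weyl's theorem, the irregular $N$ therefore have density zero. The function $\chi_F(\omega)=\#\{n\in\Z^s:\omega-n\in\cP_F\}$ is periodic, bounded and locally constant off $\Gamma$, and its integral over a period is $|\pi_F|$. The first statement in (a) now follows from Theorem~\ref{thm:bijection}.

For any $s\times s$ matrix $Y$, an orthogonal change of basis adapted to $\ker A$ gives
\begin{equation}\label{eq:border}
\det\begin{pmatrix}Y&A^\top\\A&0\end{pmatrix}=(-1)^m\det(AA^\top)\det(Z^\top YZ).
\end{equation}
By multilinearity in the first $s$ columns,
\[
\sum_Fv^{|F|}\det\mathbf M_F=\det\begin{pmatrix}D+vK&A^\top\\vA&0\end{pmatrix}.
\]
Dividing by $v^m\det\mathbf Q$ and using \eqref{eq:border}, we obtain
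\begin{equation}\label{eq:generating}
\sum_F\pi_Fv^{|F|-m}=\frac{\det Z^\top(D+vK)Z}{\det Z^\top QZ}=\prod_i\frac{1+\kappa_iv}{1+\kappa_i}.
\end{equation}
To find the signs, expand along the columns outside $F$:
\[
\det\mathbf M_F=\Big(\prod_{j\notin F}D_j\Big)\det\begin{pmatrix}K_{FF}&A_F^\top\\A_F&0\end{pmatrix}.
\]
Thus $\pi_F=0$ unless $A_F$ has rank $m$. In that case, by \eqref{eq:border} applied to $A_F$, the sign of $\pi_F$ is the sign of the determinant of the form $K_{FF}$ on $\ker A_F$. In particular, $\pi_F\ge0$ when $|F|=m$. Setting $v=0$ in \eqref{eq:generating} completes (a).

In (b), $\ker A_F$ embeds in $\ker A$, so every $\pi_F$ is nonnegative. Setting $v=1$ shows that $\chi=\sum_F\chi_F$ has mean one. By Lemma~\ref{lem:merit}, $\chi(N\tau)\ge1$ for regular $N$, so $\chi(N\tau)=1$ on a set of density one. Every nonempty open subset of the torus is visited with positive density, and $\chi$ is locally constant off $\Gamma$. Hence $\chi=1$ off $\Gamma$. The distribution of the deficiency follows from \eqref{eq:generating}.

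In (c), $\pi_F\ne0$ forces $K_{FF}$ to be negative definite on $\ker A_F$. In the coordinates $y_F$, the Hessian of the Lagrangian is $h^2(K_{FF}+O(h))$ and the constraint Jacobian is $h(A_F+O(h))$. If $|F|>m$, the second-order necessary condition fails.
\end{proof}

\section{Proof of Strong Convergence and of the Rates}
We now return to the algorithm. Part (a) of the next theorem is the known fast convergence at a vertex \cite{zhang1989superlinear,luo2024remarks}; we include its short proof for the present formulation.

\begin{theorem}\label{thm:dichotomy}
Let $N$ be regular. Every run from $\Nh$ converges to a single stationary point. Let $\bar z\in\Nh$ be stationary.
\begin{itemize}
\item[(a)] If $\bar z$ is a vertex, then $\|z^{k+1}-\bar z\|\le C_N\|z^k-\bar z\|^2$ whenever $z^k$ is close enough to $\bar z$.
\item[(b)] Otherwise, {\scvx} is not superlinear at $\bar z$. Moreover, consider any run that converges to $\bar z$ without stopping. The number of rejections between consecutive iterates tends to infinity, and the distance $\epsilon_l$ to $\bar z$ after $l$ subproblems satisfies $\limsup_l\epsilon_l^{1/l}\ge1/\alpha$.
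\end{itemize}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $N$. Near a nonstationary point, continuity and convexity give $\Delta L(z,r)\ge c\min\{1,r\}$. As in Theorem~\ref{thm:linear}, each visit to a neighborhood of that point lowers $J$ by a fixed amount. Hence all accumulation points are stationary, and by Theorem~\ref{thm:bijection} they are finitely many.

At a stationary point $\bar z$, let $w_{\rm act}$ collect the entries of $w$ at which $\bar u$ lies on a bound. Strict complementarity and \eqref{eq:lower} give
\begin{equation}\label{eq:sharp}
L_{\bar z}(d)-J(\bar z)\ge c\big(|w_{\rm act}|_1+|H'(\bar z)d|_1\big)\qquad(\bar z+d\in\Xh).
\end{equation}
Given a run, choose an accumulation point $\bar z$ with the fewest fractional entries. Suppose that $z^k\to\bar z$ and $z^{k+1}\to z'$ along a subsequence. Then $L_{\bar z}(z'-\bar z)\le J(\bar z)$. By \eqref{eq:sharp}, the control of $z'$ agrees with $\bar u$ at all nonfractional entries of $\bar u$. By minimality, its remaining entries are fractional. So $z'$ and $\bar z$ have the same pattern, and $z'=\bar z$. It follows that the run leaves a small closed ball around $\bar z$, containing no other accumulation point, only finitely often. Thus $z^k\to\bar z$.

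(a) At a vertex, linear independence shows that the right side of \eqref{eq:sharp} is at least $c\|d\|$. Let $\epsilon=\|z-\bar z\|$ be small. For all $z'\in\Xh$,
\[
|L_z(z'-z)-L_{\bar z}(z'-\bar z)|\le C\epsilon(\epsilon+\|z'-\bar z\|).
\]
Taking $z'=z$ and $z'=\bar z$ gives $J(z)\ge J(\bar z)+c\epsilon$ and $L_z(\bar z-z)\le J(\bar z)+C\epsilon^2$. The first trust region tried at $z$ contains $\bar z$. So $\Delta L\ge c\epsilon$, and the trial point $z'$ satisfies $c\|z'-\bar z\|\le C\epsilon(\epsilon+\|z'-\bar z\|)$. Hence $\|z'-\bar z\|\le C\epsilon^2$. By \eqref{eq:model}, $\rho=1+O(\epsilon)$, and the step is accepted.

(b) We claim that every trial step $d$ with $z+d$ near $\bar z$ has $\|d\|=r$. The more than $m$ fractional entries of $\bar z$ are also fractional at $z+d$. By a dimension count, there is $d'\ne0$ with $H'(z)d'=0$ whose control part is supported on these entries. The model is affine along $d'$. If $\|d\|<r$, then both points $d\pm td'$ solve the subproblem for small $t$, contradicting extremality. This proves the claim.

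Start at distance $\epsilon=r^0\alpha^{-i-1/2}$ from $\bar z$, where $i$ is a large integer. Every radius tried at $z^0$ differs from $\epsilon$ by at least $(1-\alpha^{-1/2})\epsilon$. Either $z^1$ lies outside a fixed neighborhood of $\bar z$, or the claim applies. In both cases $\|z^1-\bar z\|\ge(1-\alpha^{-1/2})\epsilon$, so {\scvx} is not superlinear at $\bar z$.

Along a run that converges to $\bar z$ without stopping, the accepted radii eventually equal the step lengths and tend to zero. Each search after the first starts from a radius of at least $r_l$, so the number of rejections tends to infinity. Finally, one subproblem reduces the radius by at most the factor $\alpha$. Thus $\epsilon_{l-1}+\epsilon_l\ge r^0\alpha^{-l}$ whenever $l$ is large and the $l$th trial step is accepted.
\end{proof}

The constant $C_N$ depends on the mesh. The next theorem describes what holds uniformly in $N$, regular or not.

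\begin{theorem}\label{thm:uniform}
Let $N\ge N_0$, and let $\bar z\in\Nh$ be stationary.
\begin{itemize}
\item[(a)] If all $\kappa_i>0$, every run from $\Nh$ satisfies $\|z^k-\bar z\|\le Cq^k$, with $C$ and $q<1$ independent of $N$.
\item[(b)] If some $\kappa_i\ne0$, there are $c,C_2,\epsilon_0>0$, independent of $N$, with the following property. For each $\epsilon\in[C_2h,\epsilon_0]$ there is $z^0\in\Nh$ with $\epsilon/\alpha\le\|z^0-\bar z\|\le\epsilon$ and $\|z^1-\bar z\|\ge c\|z^0-\bar z\|$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\bar\nu$ be the multiplier at $\bar z$, and put $\bar\ell=\ell_{\bar\nu}$, $\bar\sigma=\sigma[\bar u,\bar\nu]$ and $\eta=\sqrt{e_0}\ge h$. For $z\in\Nh$, set
\[
w=u-\bar u,\qquad\zeta=\langle w\rangle,\qquad\bar S=\int_0^1\bar\sigma^\top w\,dt,\qquad\Theta=\bar S+|\zeta|^2+P(z).
\]
By \eqref{eq:minprinciple}, every entry of $w$ contributes a nonnegative term to $\bar S$. By Lemma~\ref{lem:structure}, $\bar\sigma_{a_j}$ has one zero in $W_j$, at distance $O(h)$ from $\tau_j$. Call the entry of component $a_j$ on the cell containing this zero \emph{central}. At every noncentral entry, the same lemma shows that the absolute cell mean of $\bar\sigma_a$ is at least $c$ times the maximum of $|\sigma_a^*|$ on the cell. So the noncentral part $w'$ of $w$ has $\|w'\|_1^2\le C|w'|_\sigma\le C\bar S$. The central part has $L^1$ norm at most $|\zeta|_1+\|w'\|_1$. Hence
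\[
\|w\|_1^2\le C\Theta,\qquad|w|_\sigma\le C(\bar S+h\|w\|_1).
\]
Also, $\|w\|_1$, $\bar S$ and $P$ are $O(\eta)$. Taylor expansion at $\bar u$ and \eqref{eq:collapse} now give $E(u)=A\zeta+O(\bar S+\eta\|w\|_1)$, so that $|A\zeta|^2\le C\eta\Theta$. They also give
\begin{equation}\label{eq:segment}
\bar\ell(\bar u+tw)=J(\bar z)+t\bar S+\tfrac12t^2\zeta^\top K\zeta+O(\eta\Theta)\qquad(0\le t\le1).
\end{equation}
Since $K$ is positive definite on $\ker A$, we have $\zeta^\top K\zeta\ge c|\zeta|^2-C\eta\Theta$. Moreover, $|\bar\ell-\ell|\le Ch|E|$. For small $e_0$, \eqref{eq:sandwich} and \eqref{eq:segment} therefore show that $\bar e=J(z)-J(\bar z)$ lies between $c\Theta$ and $C\Theta$. In particular, $\|z-\bar z\|\le C\sqrt{\bar e}$.

Let $u'=\bar u+(1-\gamma)w$ and $z'=z(\mathcal Ru')$. Then $E(u')=(1-\gamma)E(u)+O(\|w\|_1^2)=O(\Theta)$. By Lemma~\ref{lem:restore}, $J(z')\le\bar\ell(u')+C\eta\Theta$ and $\|z'-z\|\le C(\gamma\sqrt\Theta+\Theta)$. With \eqref{eq:model}, \eqref{eq:sandwich} and \eqref{eq:segment}, this yields
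\[
J(z)-L_z(z'-z)\ge c\gamma\Theta-C(\gamma^2+\eta)\Theta .
\]
Choosing $\gamma$ and then $e_0$ small gives \eqref{eq:cauchy} on all of $\Nh$, with $\bar e$ in place of $e$. The proof of Theorem~\ref{thm:linear} now applies to $\bar e$.

(b) Choose $\zeta\in\ker A$ with $Z^\top K\zeta\ne0$, and let $z^0=z(\Pi_hu_{t\zeta})$ for small $t\ge0$. The distance from $z^0$ to $\bar z$ is continuous in $t$ and lies between $ct-Ch$ and $C(t+h)$. For large $C_2$, we can choose $t$ comparable to $\epsilon$ so that this distance lies in $[\epsilon/\alpha,\epsilon]$ and equals $r^0\alpha^{-i-1/2}$ for an integer $i$. Here $S+P=O(t^2)$. So, for small $\epsilon_0$ and large $C_2$, the point $z^0$ lies in $\Nh$ and is not stationary.

If the accepted step reaches the boundary of the trust region, the triangle inequality gives $\|z^1-\bar z\|\ge(1-\alpha^{-1/2})\|z^0-\bar z\|$. If it does not, it minimizes the convex model without the trust region, and \eqref{eq:minprinciple} holds. Since $Z^\top A^\top=0$, Lemma~\ref{lem:structure}(a) then gives
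\[
t\,|Z^\top K\zeta|\le C(\|z^1-\bar z\|+h+t^2).
\]
For large $C_2$ and small $\epsilon_0$, this implies $\|z^1-\bar z\|\ge c\epsilon$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bang} and~\ref{as:ssc} hold, let the switching times be rationally independent, and let $\lambda\ge\lambda_0$. For all $N$ in a set of density one, every run of {\scvx} from $\Nh$ converges to a single KKT point of the discretized problem. The mean number of stationary points in $\Nh$ at which {\scvx} is superlinear is
\[
\pi_\star=\frac{\det Z^\top DZ}{\det Z^\top QZ}.
\]
If $Q-D$ is positive semidefinite on $\ker A$, then for each of these $N$ the limit does not depend on the run, and the set of $N$ for which {\scvx} is superlinear at the limit has density exactly $\pi_\star$.
\end{theorem}

\begin{proof}
Take the regular $N$. By Theorem~\ref{thm:dichotomy}, every run converges to a stationary point, and {\scvx} is superlinear precisely at the vertices. Stationary points are feasible by Lemma~\ref{lem:descent} and satisfy \eqref{eq:minprinciple}, so they are KKT points. Parts (a) and (b) of Theorem~\ref{thm:law} give the two counts.
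\end{proof}

\begin{remark}
In the semidefinite case, the density equals one only if $Z^\top KZ=0$. This holds, for example, when $s=m$. Otherwise, a fixed proportion of the meshes fails the vertex condition, however far the mesh is refined. This proportion can be close to one. Take $\kappa>0$, rationally independent $\tau_1,\dots,\tau_s\in(0,1)$, and the problem
\[
\min\ \sum_{a=1}^s\int_0^1\big(t-(1+\kappa)\tau_a+\kappa x_a\big)u_a\,dt,\qquad\dot x_a=u_a\in[0,1],\quad x_a(0)=0 .
\]
With time and accumulated cost as additional states, it has the form \eqref{eq:ocp}, with a linear cost and bilinear dynamics. Its switching functions are $\sigma_a=t-(1+\kappa)\tau_a+\kappa x_a(1)$. So $u^*_a$ switches once, at $\tau_a$, and $D=\mathrm{Id}$, $K=\kappa\,\mathrm{Id}$. Comparing the cell means of $\sigma_a$ on the two sides of a node shows directly that the discrete solution is a vertex if and only if
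\[
\operatorname{dist}(N\tau_a,\Z)\le\frac1{2(1+\kappa)}\qquad\text{for all }a .
\]
These $N$ have density $(1+\kappa)^{-s}$, in agreement with Theorem~\ref{thm:main}. With $\kappa=1$ and ten switches, {\scvx} is superlinear on fewer than one mesh in a thousand, although it converges at a common linear rate on all fine meshes.
\end{remark}

\end{document}
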